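\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fR}{\mathfrak R}
\newcommand{\R}{\mathbb R}

\title{The reductions that force uniqueness in multi-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Monge--Kantorovich problem with $N\ge3$ marginals, the projection of an optimal plan onto a group of variables solves a reduced transport problem. Ahmadpoor and Moameni deduced uniqueness from the extremality of the projections onto the nested groups $\{1,\dots,j\}$. We determine all families of reductions for which such a deduction is valid. The answer is a finite combinatorial condition on the index sets. If it holds, extremality of the projections implies uniqueness on arbitrary Polish spaces. If it fails, there is a counterexample with a smooth cost on $[0,1]^N$ and Lebesgue marginals. In particular, the optimal plan is unique whenever every pair of variables occurs in some uniquely solvable reduced problem, and no transport map is needed. We also prove uniqueness for the quadratic cost when the marginals have densities on finitely many Lipschitz graphs of small slope. It follows that every product of closed connected manifolds carries a smooth cost with a unique optimal plan for all absolutely continuous marginals.
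\end{abstract}

\section{Introduction}
This paper asks which information on the projections of multi-marginal optimal plans is enough to guarantee uniqueness. Fix $N\ge3$ and write $\cN=\{1,\dots,N\}$. Let $\mu_k$ be a Borel probability measure on a Polish space $X_k$ for each $k\in\cN$. A \emph{plan} is a probability measure on $X=\prod_kX_k$ with marginals $\mu_1,\dots,\mu_N$, and the set of plans is denoted by $\Pi(\mu_1,\dots,\mu_N)$. Given a cost $c$ on $X$, an \emph{optimal plan} is a minimizer of
\begin{equation}\tag{MKP}\label{MKP}
\inf\Big\{\int_Xc\,d\lambda\ :\ \lambda\in\Pi(\mu_1,\dots,\mu_N)\Big\}.
\end{equation}
By \emph{potentials} we mean Borel functions $\varphi_k:X_k\to\R$, integrable with respect to $\mu_k$, such that $\sum_k\varphi_k(x_k)\le c(x)$ on $X$ and $\sum_k\int\varphi_k\,d\mu_k$ equals the value of \eqref{MKP}. See \cite{Kel} for their existence.

For two marginals, uniqueness is most often proved by showing that each optimal plan lies on a graph, as in Brenier's theorem \cite{Bre}. It can also hold when mass splits. This happens for measures on convex hypersurfaces \cite{GM} and under the subtwist condition \cite{CMN,AKM}. McCann and Rifford \cite{McR} constructed smooth costs on pairs of closed manifolds of arbitrary topology for which the optimal plan between any two densities is unique.

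Since the optimal plans form a convex set, uniqueness holds exactly when all of them are extreme points of $\Pi(\mu_1,\dots,\mu_N)$. Extreme points were characterized in functional analytic terms by Douglas \cite{Dou} and Lindenstrauss \cite{Lin}; see \cite{BNS} for a recent treatment that includes several marginals. Criteria in terms of the support are given in \cite{HW,AKM}, and Moameni and Rifford \cite{MoR} introduced the sufficient condition called $c$-extremality. Losert's examples \cite{Los} show how far from a graph an extreme plan can be.

For $N\ge3$, the theorem of Gangbo and \'Swi\c ech \cite{GS} and its extensions \cite{KP,PV} give uniqueness through transport maps. A unique optimal plan that is not induced by a map appears in \cite{MP}. The work closest to ours is that of Ahmadpoor and Moameni \cite{AM}. Given potentials and a set $P\subseteq\cN$, they consider the cost
\[
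c_P\big((x_k)_{k\in P}\big)=\inf_{(x_k)_{k\notin P}}\Big\{c(x)-\sum_{k\notin P}\varphi_k(x_k)\Big\}
\]
and the \emph{reduced problem}
\begin{equation}\tag{RMKP}\label{RMKP}
\inf\Big\{\int c_P\,d\tau\ :\ \tau\in\Pi\big((\mu_k)_{k\in P}\big)\Big\}.
\end{equation}
Their main theorem derives uniqueness from $c_P$-extremality along the chain $P=\{1,\dots,j\}$, $2\le j\le N$. Their gluing theorems allow other index sets, provided that all but one of the reduced problems are solved by maps. The method is applied in \cite{AM,AM2} to the quadratic cost with three marginals carried by flat layers or nested convex hypersurfaces.

Here we allow an arbitrary family of index sets, each with an arbitrary grouping of its variables into blocks. We call such a family a \emph{scheme}. Our main result, Theorem \ref{main}, says that extremality along a scheme forces uniqueness if and only if the scheme is \emph{complete}, a condition that involves only the index sets. For an incomplete scheme it identifies exactly which marginals of the optimal plan are forced to be unique. The main theorem of \cite{AM} and the uniqueness assertions of its gluing theorems correspond to particular complete schemes. A new case is that \eqref{MKP} has a unique solution as soon as all its two-marginal reduced problems do. Sufficiency follows from a short localization argument. Necessity requires an infinite construction, since some incomplete schemes have no counterexample on finite spaces. Among the applications is an extension of the theorem of McCann and Rifford to any number of marginals.

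Section \ref{prelim} fixes notation and recalls what we need from \cite{AM}. Section \ref{schemes} states the main theorem, proves its positive part and draws consequences. The counterexamples are built in Section \ref{counter}. Section \ref{appl} contains the applications, and Section \ref{appendix} proves three auxiliary lemmas.

\section{Preliminaries and extremality of projections}\label{prelim}
Throughout, $c:X\to\R\cup\{+\infty\}$ is Borel and bounded below, and the infimum in \eqref{MKP} is finite and attained. Potentials are assumed to exist only when \eqref{RMKP} or $c_P$ is mentioned. In that case $c_P$ is universally measurable, because its strict sublevel sets are analytic.

For $S\subseteq\cN$ we write $X_S=\prod_{k\in S}X_k$ and $x_S=\pi_S(x)=(x_k)_{k\in S}$, with $X_\emptyset$ a single point. The same notation is used for other products indexed by $\cN$. All signed measures are finite. We denote the total variation norm of $\sigma$ by $\|\sigma\|$ and its marginal on $X_S$ by $\sigma_S=\pi_S\#\sigma$.

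\subsection{The nested reduction}
\begin{proposition}[{\cite[Proposition 3.1]{AM}}]\label{red}
If $\lambda$ solves \eqref{MKP}, then $\lambda_P$ solves \eqref{RMKP}.
\end{proposition}

A two-marginal plan is \emph{$c$-extreme} if, after negligible subsets of the two factors are discarded, $c(x,\cdot)$ attains its maximum on each nonempty section of the support, and these sections become pairwise disjoint whenever one maximizer is deleted from each \cite{MoR,AM}.

\begin{theorem}[{\cite[Theorem 3.2]{AM}}]\label{old}
Let $c\ge0$ be lower semicontinuous and finite $\bigotimes_k\mu_k$-almost everywhere. Suppose that for every optimal plan $\lambda$ and every $j=2,\dots,N$, the measure $\lambda_{\{1,\dots,j\}}$ is $c_{\{1,\dots,j\}}$-extreme as a plan on $X_{\{1,\dots,j-1\}}\times X_j$. Then the optimal plan is unique.
\end{theorem}

The hypothesis enters the proof only through one consequence: $\lambda_{\{1,\dots,j\}}$ is an extreme point of $\Pi(\lambda_{\{1,\dots,j-1\}},\mu_j)$. The same is true of the variant with partitions, \cite[Theorem 3.3]{AM}. We therefore work directly with extreme points.

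\subsection{Links}
\begin{definition}
A \emph{link} $\ell=(P;A_1,\dots,A_m)$ consists of a set $P\subseteq\cN$ and $m\ge1$ nonempty subsets $A_i\subseteq P$, called its \emph{blocks}. The blocks may overlap and need not cover $P$. A plan $\lambda$ is \emph{$\ell$-extreme} if $\lambda_P$ is an extreme point of the set of probability measures $\tau$ on $X_P$ satisfying $\tau_{A_i}=\lambda_{A_i}$ for all $i$.
\end{definition}

\begin{example}\label{links}
Three kinds of hypotheses used in \cite{AM} are of this form.
\begin{enumerate}
\item Let $\ell_P$ be the link whose blocks are the singletons of $P$. If \eqref{RMKP} has a unique solution, that solution is an extreme point. By Proposition \ref{red}, every optimal plan is then $\ell_P$-extreme.
\item Under the hypotheses of Theorem \ref{old}, every optimal plan is extreme for the links
\begin{equation}\label{chain}
\big(\{1,\dots,j\};\{1,\dots,j-1\},\{j\}\big),\qquad j=2,\dots,N.
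\end{equation}
\item If $\lambda_P$ is concentrated on the graph of a Borel map $X_A\to X_{P\setminus A}$, then $\lambda$ is $(P;A)$-extreme.
\end{enumerate}
\end{example}

We shall use the following elementary form of the criterion of \cite{Dou,Lin}.

\begin{lemma}\label{DL}
A plan $\lambda$ is $(P;A_1,\dots,A_m)$-extreme if and only if there is no nonzero signed measure $\rho$ on $X_P$ such that $\rho_{A_i}=0$ for all $i$ and $|\rho|\le R\lambda_P$ for some $R>0$.
\end{lemma}
\begin{proof}
Given such a $\rho$, the measures $\lambda_P\pm\rho/R$ are distinct probability measures with the prescribed marginals, and their midpoint is $\lambda_P$. Conversely, if $\lambda_P$ is the midpoint of two such measures $\tau\ne\tau'$, take $\rho=\tau-\tau'$ and $R=2$.
\end{proof}

\section{Reduction schemes}\label{schemes}
A \emph{scheme} $\fR$ is a finite nonempty family of links. A plan is \emph{$\fR$-extreme} if it is $\ell$-extreme for every $\ell\in\fR$.

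\begin{definition}
A family $\Delta$ of subsets of $\cN$ is \emph{$\fR$-closed} if it contains all singletons, contains all subsets of its members, and satisfies
\begin{equation}\label{rule}
C\cup A_1,\ \dots,\ C\cup A_m\in\Delta\quad\Longrightarrow\quad C\cup P\in\Delta
\end{equation}
for every $(P;A_1,\dots,A_m)\in\fR$ and every $C\subseteq\cN$. We write $\Delta(\fR)$ for the smallest $\fR$-closed family. The scheme is \emph{complete} if $\cN\in\Delta(\fR)$.
\end{definition}

Since $C$ may be replaced by $C\setminus P$, it suffices to test \eqref{rule} for $C$ disjoint from $P$. The family $\Delta(\fR)$ is obtained from the singletons in finitely many steps. For links with one block, \eqref{rule} is the closure rule for functional dependencies in database theory \cite{Arm}. Our main result is the following.

\begin{theorem}\label{main}
Let $\fR$ be a scheme.
\begin{enumerate}
\item[(i)] If every optimal plan of \eqref{MKP} is $\fR$-extreme, then all optimal plans have the same marginal on $X_S$ for every $S\in\Delta(\fR)$. In particular, if $\fR$ is complete, the optimal plan is unique.
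\item[(ii)] If $\fR$ is not complete, there is a nonnegative cost $c\in C^\infty([0,1]^N)$ with the following properties when each $\mu_k$ is Lebesgue measure on $[0,1]$.
\begin{enumerate}
\item[(a)] Every optimal plan is $\fR$-extreme.
\item[(b)] The zero functions are potentials. With this choice, for each $(P;A_1,\dots,A_m)\in\fR$, a solution of \eqref{RMKP} is determined by its marginals on $X_{A_1},\dots,X_{A_m}$.
\item[(c)] There are two optimal plans whose marginals on $X_S$ differ for every $S\notin\Delta(\fR)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Part (ii) is proved in Section \ref{counter}. Part (i) rests on the next proposition, in which the extremality of $\lambda_P$ is used after localizing in the variables outside $P$.

\begin{proposition}\label{sound}
Let $\lambda$ be an $\fR$-extreme plan. Let $\sigma$ be a signed measure on $X$ with $|\sigma|\le R\lambda$ for some $R>0$ and $\sigma_{\{k\}}=0$ for all $k$. Then $\sigma_S=0$ for every $S\in\Delta(\fR)$.
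\end{proposition}
\begin{proof}
We show that $\{S:\sigma_S=0\}$ is $\fR$-closed. Only \eqref{rule} needs proof. Let $(P;A_1,\dots,A_m)\in\fR$, let $C\cap P=\emptyset$, and suppose that $\sigma_{C\cup A_i}=0$ for all $i$. Fix a Borel set $B\subseteq X_C$ and define a signed measure on $X_P$ by
\[
\rho(D)=\sigma_{C\cup P}(B\times D).
\]
Then $|\rho|\le R\lambda_P$. For each Borel set $D\subseteq X_{A_i}$ we have $\rho_{A_i}(D)=\sigma_{C\cup A_i}(B\times D)=0$. Lemma \ref{DL} gives $\rho=0$. Thus $\sigma_{C\cup P}$ vanishes on all Borel rectangles of $X_C\times X_P$, and so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $\lambda$ and $\lambda'$ be optimal. Their midpoint $\bar\lambda$ is optimal, hence $\fR$-extreme. Apply Proposition \ref{sound} to $\bar\lambda$ and $\sigma=\lambda-\lambda'$, with $R=2$.
\end{proof}

\begin{remark}
The scheme \eqref{chain} is complete, as one sees by using \eqref{rule} with $C=\emptyset$. This recovers Theorem \ref{old} and its variant. The uniqueness assertions of \cite[Theorems 4.4 and 4.5]{AM} correspond to one link $\ell_P$ together with one-block links whose blocks lie in $P$ and whose index sets cover $\cN\setminus P$. None of these results uses \eqref{rule} with both $m\ge2$ and $C\not\subseteq P$, which is the case needed below.
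\end{remark}

For hypotheses stated in terms of unique solvability and transport maps, the criterion takes a simple form. In a directed graph on $\cN$, call $k$ an \emph{ancestor} of $i$ if $k=i$ or there is a directed path from $k$ to $i$.

\begin{corollary}\label{cover}
Fix a family $\mathcal F$ of nonempty subsets of $\cN$ that contains the singletons, and a directed graph on $\cN$. Consider the hypothesis
\begin{itemize}
\item[(H)] \eqref{RMKP} has a unique solution for each $P\in\mathcal F$, and for each arrow $i\to j$ and each optimal plan $\lambda$, the measure $\lambda_{\{i,j\}}$ is concentrated on the graph of a Borel map $X_i\to X_j$.
\end{itemize}
Then \textup{(H)} implies uniqueness in \eqref{MKP}, for all spaces, marginals and costs, if and only if for any $i\ne j$ some $P\in\mathcal F$ contains an ancestor of $i$ and an ancestor of $j$.

In particular, if every pair of indices lies in a set $P$ for which \eqref{RMKP} has a unique solution, then \eqref{MKP} has a unique solution.
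\end{corollary}
\begin{proof}
Assume the condition on ancestors. Let $\fR$ consist of the links $\ell_P$ for $P\in\mathcal F$ and $(\{i,j\};\{i\})$ for the arrows $i\to j$. Under (H), every optimal plan is $\fR$-extreme by Example \ref{links}. We show by induction on $\#S$ that every $S\subseteq\cN$ lies in $\Delta(\fR)$. This is clear for $\#S\le1$. Otherwise pick distinct $i,j\in S$, let $P$ be given by the condition, and put $C=S\setminus\{i,j\}$. By induction, $C\cup\{k\}\in\Delta(\fR)$ for every $k\in P$. Hence $C\cup P\in\Delta(\fR)$. The one-block links allow us to add to a member of $\Delta(\fR)$ any index that has an ancestor in it. Adding $i$ and $j$ and passing to a subset gives $S\in\Delta(\fR)$. Theorem \ref{main}(i) now applies.

Suppose that the condition fails for $i,j$, and let $I,J$ be their sets of ancestors. No $P\in\mathcal F$ meets both, so in particular they are disjoint. Take $X_k=\{0,1\}$ with the uniform measure for $k\in I\cup J$, and a single point otherwise. Let $c(x)=0$ if $x$ is constant on $I$ and constant on $J$, and $c(x)=1$ otherwise. With zero potentials, each reduced problem with $P\in\mathcal F$ forces the coordinates in $P\cap(I\cup J)$ to agree, so it has a unique solution. An arrow ending in $I$ starts in $I$, and likewise for $J$. Hence (H) holds. However, every coupling of the two common values gives an optimal plan.
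\end{proof}

\begin{remark}
The proof shows that $\{\ell_{\{i,j\}}:i<j\}$ is complete. By Proposition \ref{sound}, a plan whose two-variable marginals are all extreme is therefore itself extreme. It is also the only plan with those marginals, since the same conclusion applies to the midpoint of two such plans.
\end{remark}

\begin{example}
Corollary \ref{cover} can apply when Theorem \ref{old} fails for every ordering of the variables. Let $N\ge4$, and let $(i,j,a,b)$ be uniformly distributed over $1\le i<j\le N$ and $a,b\in\{0,1\}$. Put
\[
x_i=(i,j,a),\qquad x_j=(i,j,b),\qquad x_k=(i,j,a,b)\quad(k\ne i,j).
\]
Let $\mu_k$ be the law of $x_k$, let $E$ be the range of $x$, and take $c=1-\mathbf 1_E$ with zero potentials. If $\#P=3$, then $c_P$ vanishes exactly on $\pi_P(E)$, and each point of $\pi_P(E)$ has a coordinate that it shares with no other point of that set. So all three-marginal reduced problems have unique solutions. On the other hand, every two-variable marginal of the optimal plan charges the four corners of a rectangle, so none is extreme.
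\end{example}

\section{Incomplete schemes and non-uniqueness}\label{counter}
In this section $\fR$ is an incomplete scheme, and $\cU$ is the nonempty family of subsets of $\cN$ that are not in $\Delta(\fR)$. Applying \eqref{rule} with $C=U\setminus P$, we see that
\begin{equation}\label{escape}
\text{for all }U\in\cU\text{ and }(P;A_1,\dots,A_m)\in\fR\text{ there is }i\text{ with }(U\setminus P)\cup A_i\in\cU.
\end{equation}

\subsection{A compact model}
\begin{theorem}\label{model}
There are compact metric spaces $K_1,\dots,K_N$, a compact set $E\subseteq K=\prod_kK_k$ and a signed measure $\sigma$ concentrated on $E$ such that:
\begin{enumerate}
\item[(1)] $\sigma_S=0$ if and only if $S\in\Delta(\fR)$;
\item[(2)] if $(P;A_1,\dots,A_m)\in\fR$ and $\rho$ is a signed measure concentrated on $\pi_P(E)$ with $\rho_{A_i}=0$ for all $i$, then $\rho=0$.
\end{enumerate}
\end{theorem}

To obtain (2), we shall make every continuous function on $\pi_P(E)$ a uniform limit of sums of functions of the blocks. We treat one function at a time by adding coordinates to the factors. At each step, (1) is preserved by keeping the measure in the span of certain elementary measures.

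Let $Y=\prod_kY_k$, where each $Y_k$ is a cube $[0,1]^{d_k}$ with $d_k\ge0$. Let $U\subseteq\cN$, and let $a,b\in Y$ satisfy $a_k=b_k$ for $k\notin U$. We call
\[
\beta=\bigotimes_{k\in U}(\delta_{b_k}-\delta_{a_k})\otimes\bigotimes_{k\notin U}\delta_{a_k}
\]
a \emph{box of type $U$}. Its \emph{body} is the product of segments $\prod_k[a_k,b_k]$. Boxes have the following properties.
\begin{enumerate}
\item[(B1)] $\beta_S=0$ unless $U\subseteq S$.
\item[(B2)] By subdividing the segments, $\beta$ can be written as a finite sum of boxes of type $U$ whose bodies are arbitrarily small and lie in that of $\beta$.
\item[(B3)] If $h$ is a function of $y_P$ alone, then $h\beta$ is a linear combination of boxes of type $U\setminus P$ whose bodies lie in that of $\beta$. To see this, expand the factors with $k\in U\cap P$.
\item[(B4)] If $\gamma$ is a box of type $V$ in another product of cubes $\prod_kW_k$, and $U\cap V=\emptyset$, then $\beta\otimes\gamma$ is a box of type $U\cup V$ in $\prod_k(Y_k\times W_k)$. Its body is the product of the two bodies.
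\end{enumerate}
For a compact set $E\subseteq Y$, let $\cZ(E)$ be the linear span of the boxes whose type is in $\cU$ and whose body lies in $E$. By (B1), every $\sigma\in\cZ(E)$ satisfies $\sigma_S=0$ for all $S\in\Delta(\fR)$.

\begin{lemma}\label{extension}
Let $\sigma\in\cZ(E)$ and $(P;A_1,\dots,A_m)\in\fR$. Let $f:Y_P\to[0,1]$ be continuous and let $\varepsilon>0$. Then there are cubes $W_1,\dots,W_N$ and continuous functions $g_i:W_{A_i}\to\R$ with the following property. If
\[
E'=\Big\{(y,w)\in\prod_k(Y_k\times W_k)\ :\ y\in E,\ \ \Big|f(y_P)-\sum_{i=1}^mg_i(w_{A_i})\Big|\le\varepsilon\Big\},
\]
then some $\sigma'\in\cZ(E')$ projects to $\sigma$ on $Y$ and satisfies $\|\sigma'\|\le\|\sigma\|+\varepsilon$.
\end{lemma}
\begin{proof}
Fix an integer $n\ge2/\varepsilon$. By (B2), we can write $\sigma$ as a finite sum $\sum_\alpha z_\alpha\beta_\alpha$, where $z_\alpha\in\R$ and each $\beta_\alpha$ is a box with type in $\cU$ and body in $E$, and $f$ oscillates by at most $1/n$ on each body. We keep this decomposition fixed. Let $L$ be a large integer, to be chosen in Step 4.

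\emph{Step 1: encoding integers in the blocks.} We use the parity encoding familiar from secret sharing \cite{ISN}. Define
\[
p_i:[0,1]^{A_i}\to[0,1],\qquad p_i(u)=\frac12\Big(1-\prod_{k\in A_i}(1-2u_k)\Big).
\]
For $a\in\{0,1\}$, let $\kappa_i^a$ be the uniform probability measure on the vertices of $[0,1]^{A_i}$ at which $p_i=a$. Then
\begin{equation}\label{parity}
\kappa_i^0-\kappa_i^1=2^{1-\#A_i}\bigotimes_{k\in A_i}(\delta_0-\delta_1).
\end{equation}
Let $W=\prod_{i=1}^m\prod_{j=1}^{L+n}[0,1]^{A_i}$, with points $w=(w^{i,j})$. Collecting, for each $k$, the coordinates $w_k^{i,j}$ with $k\in A_i$, we write $W=\prod_kW_k$. The function $G_i(w)=\sum_jp_i(w^{i,j})$ depends only on $w_{A_i}$. Set
\[
G=\sum_iG_i,\qquad g_i=\frac{G_i-L/m}{n},\qquad\text{so that}\quad\sum_ig_i=\frac{G-L}{n}.
\]
For $r\in\{0,\dots,L+n\}^m$, put $|r|=\sum_ir_i$. Let $\theta^r$ be the product measure on $W$ whose $(i,j)$ factor is $\kappa_i^1$ if $j\le r_i$ and $\kappa_i^0$ otherwise. Then $G=|r|$ on the finite support of $\theta^r$. Let $e_i$ be the $i$th unit vector of $\R^m$. If $r_i<L+n$, the measures $\theta^{r+e_i}$ and $\theta^r$ differ only in the factor $(i,r_i+1)$. By \eqref{parity}, their difference is a linear combination of boxes of type $A_i$. On the body of each of these boxes only $w^{i,r_i+1}$ varies, and so $|r|\le G\le|r|+1$ there.

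\emph{Step 2: averaging.} Let $\Xi_q=\{r\in\mathbb Z_{\ge0}^m:|r|=q\}$, which has $\binom{q+m-1}{m-1}$ elements. For $t=0,\dots,n$, define the probability measures
\[
\eta_i^t=\frac1{\#\Xi_L}\sum_{r\in\Xi_L}\theta^{r+te_i},\qquad
\eta^t=\frac1{\#\Xi_{L+t}}\sum_{r\in\Xi_{L+t}}\theta^r.
\]
By Step 1, $G-L=t$ on the support of $\eta_i^t$. Moreover, for $t<n$, the difference $\eta_i^{t+1}-\eta_i^t$ is a linear combination of boxes of type $A_i$ on whose bodies $t\le G-L\le t+1$. Since $\Xi_L+te_i\subseteq\Xi_{L+t}$, we also have
\begin{equation}\label{close}
\|\eta_i^t-\eta^t\|\le\omega_L:=2\Big(1-\frac{\#\Xi_L}{\#\Xi_{L+n}}\Big),
\end{equation}
and $\omega_L\to0$ as $L\to\infty$.

\emph{Step 3: lifting a box.} Put $t(y)=\lfloor nf(y_P)\rfloor$. Let $\beta$ be one of the $\beta_\alpha$, with type $U$ and body $B$. Use \eqref{escape} to choose $i$ with $(U\setminus P)\cup A_i\in\cU$, and set
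\[
\beta'=\sum_y\beta(\{y\})\,\delta_y\otimes\eta_i^{t(y)}.
\]
This measure projects to $\beta$. Let $t_0=\min_Bt$. On $B$ the function $t$ takes no values other than $t_0$ and $t_0+1$. Hence
\[
\beta'=\beta\otimes\eta_i^{t_0}+\big(\mathbf 1_{\{t=t_0+1\}}\beta\big)\otimes\big(\eta_i^{t_0+1}-\eta_i^{t_0}\big),
\]
where the second term is absent if $t_0=n$. The first term is a linear combination of boxes of type $U$. Since $t$ depends only on $y_P$ and $A_i\subseteq P$, properties (B3) and (B4) show that the second is a linear combination of boxes of type $(U\setminus P)\cup A_i$. On the bodies of all these boxes,
\[
y\in B,\qquad t_0\le nf(y_P)<t_0+2,\qquad t_0\le G(w)-L\le t_0+1.
\]
Thus $|f-\sum_ig_i|\le2/n\le\varepsilon$ on them, and $\beta'\in\cZ(E')$.

\emph{Step 4: the norm.} The measure $\sigma'=\sum_\alpha z_\alpha\beta_\alpha'$ lies in $\cZ(E')$ and projects to $\sigma$. The measure $\sigma''=\sum_y\sigma(\{y\})\,\delta_y\otimes\eta^{t(y)}$ has norm $\|\sigma\|$, and \eqref{close} gives
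\[
\|\sigma'-\sigma''\|\le\omega_L\sum_\alpha|z_\alpha|\,\|\beta_\alpha\|.
\]
The sum does not depend on $L$, so the right side is at most $\varepsilon$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{model}]
Start with $E^0=Y^0=[0,1]^N$. For each $U\in\cU$, the condition $\sigma_U=0$ defines a proper subspace of $\cZ(E^0)$, since it fails for a nonzero box of type $U$. A real vector space is not a finite union of proper subspaces. Hence there is $\sigma^0\in\cZ(E^0)$ with $\sigma^0_U\ne0$ for all $U\in\cU$.

Fix a list $(\ell_j,q_j,r_j)_{j\ge1}$ with $q_j<j$ in which every element of $\fR\times\mathbb Z_{\ge0}\times\mathbb Z_{\ge0}$ occurs infinitely often. We construct $(Y^j,E^j,\sigma^j)$ recursively. As soon as $Y^q$ is defined, we choose, for each $\ell=(P;A_1,\dots,A_m)\in\fR$, a dense sequence $(f_{\ell,q,r})_{r\ge0}$ in $C(Y^q_P;[0,1])$. These functions are regarded as functions on the later spaces by projection. At step $j$, apply Lemma \ref{extension} to $E^{j-1}$ and $\sigma^{j-1}$, with the link $\ell_j$, the function $f_{\ell_j,q_j,r_j}$ and $\varepsilon=2^{-j}$. This gives cubes $Y_k^j=Y_k^{j-1}\times W_k^j$, a compact set $E^j$, and $\sigma^j\in\cZ(E^j)$ with $\|\sigma^j\|\le\|\sigma^0\|+1$.

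Let $K_k=[0,1]\times\prod_{j\ge1}W_k^j$, let $\Lambda_j:K\to Y^j$ be the projection, and put $E=\bigcap_j\Lambda_j^{-1}(E^j)$. Regard $\sigma^j$ as a measure on $K$ by setting the remaining coordinates equal to zero. These measures are bounded in norm, so a subsequence converges weak-$*$ to a signed measure $\sigma$. For $j'\ge j$, the measure $\sigma^{j'}$ is concentrated on the closed set $\Lambda_j^{-1}(E^j)$. Hence $\sigma$ is concentrated on $E$. Passing to the limit also gives $\sigma_S=0$ for $S\in\Delta(\fR)$, and $\Lambda_0\#\sigma=\sigma^0$. The latter implies $\sigma_U\ne0$ for $U\in\cU$. This proves (1).

Let $\ell=(P;A_1,\dots,A_m)$ and $\rho$ be as in (2), and let $f=f_{\ell,q,r}$. For infinitely many $j$ there are continuous functions $g_i$ on $K_{A_i}$ with $|f-\sum_ig_i|\le2^{-j}$ on $\pi_P(E)$. For these $j$ we have $|\int f\,d\rho|\le2^{-j}\|\rho\|$, so $\int f\,d\rho=0$. The functions $f_{\ell,q,r}$ span a dense subspace of $C(K_P)$, and therefore $\rho=0$.
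\end{proof}

\subsection{Passage to a smooth cost}
\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take $K$, $E$ and $\sigma$ from Theorem \ref{model}. We first remove atoms. Replace each $K_k$ by $K_k\times[0,1]$, and replace $E$ and $\sigma$ by the images of $E\times[0,1]$ and $\sigma\otimes dt$ under $(z,t)\mapsto((z_k,t))_{k\in\cN}$. Property (1) is clearly preserved. To check (2), view $\rho$ as a measure on the product of the old set $\pi_P(E)$ with $[0,1]$. Every block is nonempty and so records $t$. Hence the old property (2) applies to $\rho(\,\cdot\times D)$ for every Borel set $D\subseteq[0,1]$, and $\rho=0$.

After rescaling, the Jordan decomposition $\sigma=\lambda^+-\lambda^-$ now consists of two probability measures on $E$ with the same nonatomic marginals $\nu_k$. Lemma \ref{param} provides Borel maps $h_k:[0,1]\to K_k$ pushing Lebesgue measure to $\nu_k$, and Borel sets $T_k$ of full measure such that $h_k$ is injective on $T_k$ and continuous at every point of $T_k$. Let $h=h_1\times\dots\times h_N$, and let $F$ be the closure of $h^{-1}(E)$. As with any closed set, there is a nonnegative $c\in C^\infty([0,1]^N)$ whose zero set is $F$.

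By the Lusin--Souslin theorem, $h_k|_{T_k}$ has a Borel inverse, defined on a Borel set of full $\nu_k$-measure. Pushing $\lambda^\pm$ forward by these inverses gives plans $\tilde\lambda^\pm$ with Lebesgue marginals and $h\#\tilde\lambda^\pm=\lambda^\pm$. They are concentrated on $F$. Therefore they are optimal, the zero functions are potentials, and every optimal plan is concentrated on $F$. Property (1) gives (c).

Fix $(P;A_1,\dots,A_m)\in\fR$ and let $h_P$ be the product of the maps $h_k$, $k\in P$. If $x\in F$ and $x_P\in T_P$, choose $x^j\to x$ with $h(x^j)\in E$. Then $h_P(x_P)=\lim_jh_P(x_P^j)$ lies in the compact set $\pi_P(E)$. So $h_P$ maps $T_P\cap\pi_P(F)$ injectively into $\pi_P(E)$. By (2), the only signed measure concentrated on $T_P\cap\pi_P(F)$ with vanishing marginals on all the blocks is zero.

If $\lambda$ is optimal, then $\lambda_P$ is concentrated on $T_P\cap\pi_P(F)$, so Lemma \ref{DL} gives (a). Finally, $c_P$ is nonnegative and, by compactness, vanishes exactly on $\pi_P(F)$. Every solution of \eqref{RMKP} is thus concentrated on $T_P\cap\pi_P(F)$. Taking the difference of two solutions gives (b).
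\end{proof}

\begin{remark}
Finite spaces would not suffice in Theorem \ref{main}(ii). Let $N=4$, write $12$ for $\{1,2\}$ and so on, and consider the scheme
\[
(12;1,2),\qquad(13;3),\qquad(24;4),\qquad(234;23),\qquad(134;14).
\]
The subsets of $12$, $13$ and $24$ form a closed family, so the scheme is incomplete. Let $\lambda$ be a plan on finite spaces that is extreme for all five links. The first link says that the support of $\lambda_{12}$, viewed as a bipartite graph, is a forest. The next two say that $x_1$ is a function of $x_3$ and $x_2$ is a function of $x_4$. By the last two, these functions would send a cycle in the support of $\lambda_{34}$ to a closed walk without backtracking in that forest, which is impossible. So $\lambda_{34}$ is extreme, and hence so is $\lambda$. On finite spaces this scheme does force uniqueness.
\end{remark}

\section{Applications}\label{appl}
We first treat the quadratic cost with marginals too singular for the theorem of Gangbo and \'Swi\c ech, and then turn to closed manifolds. In the first two subsections, each $\mu_k$ has compact support $X_k\subseteq\R^d$ and
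\begin{equation}\label{quad}
c(x)=-\sum_{i<j}\langle x_i,x_j\rangle.
\end{equation}
This cost has the same optimal plans as $\sum_{i<j}|x_i-x_j|^2$. Continuous potentials exist, and every optimal plan is concentrated on the compact set $\Gamma=\{x\in X:c(x)=\sum_k\varphi_k(x_k)\}$. Put $s(x)=\sum_kx_k$ and
\[
\psi_k(y)=\max\Big\{-c(x)+\sum_{j\ne k}\varphi_j(x_j)\ :\ x_k=y,\ \ x_j\in X_j\text{ for }j\ne k\Big\},\qquad y\in\R^d.
\]
This is a maximum of affine functions of $y$ with bounded slopes $\sum_{j\ne k}x_j$, so it is convex and Lipschitz. If $x\in\Gamma$, the maximum defining $\psi_k(x_k)$ is attained at $x$. Together with the monotonicity of $\partial\psi_k$, this gives the standard relations
\begin{equation}\label{mono}
s(x)-x_k\in\partial\psi_k(x_k),\qquad|x_k-x_k'|^2\le\langle x_k-x_k',s(x)-s(x')\rangle\qquad(x,x'\in\Gamma).
\end{equation}
In particular, $|x_k-x_k'|\le|s(x)-s(x')|$ on $\Gamma$.

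\subsection{Gluing without transport maps}
In \cite[Theorem 4.5]{AM}, all but one of the reduced problems for the pairs $\{1,j\}$ must be solved by maps. For the quadratic cost, a link with overlapping blocks replaces this requirement by a mild condition on $\mu_1$. In the plane, the condition only says that $\mu_1$ has no atoms.

\begin{theorem}
Let $d\ge2$ and let $c$ be the cost \eqref{quad}. Suppose that $\mu_1$ vanishes on sets of Hausdorff dimension at most $d-2$. If \eqref{RMKP} has a unique solution for $P=\{1,j\}$, $j=2,\dots,N$, then so does \eqref{MKP}.
\end{theorem}
\begin{proof}
The set of points where the subdifferential of a convex function on $\R^d$ has dimension at least two has Hausdorff dimension at most $d-2$ \cite{AAC}. So for $\mu_1$-almost every $y$, the map $s$ sends $\Gamma_y=\{x\in\Gamma:x_1=y\}$ into a line, with unit direction $u$, say. By \eqref{mono},
\[
|x_j-x_j'|^2\le\langle u,x_j-x_j'\rangle\,\langle u,s(x)-s(x')\rangle\qquad(x,x'\in\Gamma_y).
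\]
Hence $x\mapsto(\langle u,x_j\rangle)_{j\ge2}$ is injective on $\Gamma_y$, and its image is totally ordered by the coordinatewise order. The distribution function of a probability measure on such a set is the minimum of its marginal distribution functions. Thus a probability measure on $\Gamma_y$ is determined by its one-variable marginals.

Disintegrating with respect to $x_1$, we find that a plan concentrated on $\Gamma$ is determined by its marginals on the spaces $X_{\{1,j\}}$. Every optimal plan is therefore extreme for the link $(\cN;\{1,2\},\dots,\{1,N\})$. Together with the links $\ell_{\{1,j\}}$ it forms a complete scheme.
\end{proof}

\subsection{The quadratic cost on curved layers}
Three-marginal problems on flat layers are treated in \cite[Section 5.1]{AM} and \cite[Section 4]{AM2}. The next theorem complements those results. It allows any number of marginals, and the layers may be curved and may cross. We prove it directly, and then use it to supply a link $\ell_P$ in Theorem \ref{manifolds}.

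\begin{theorem}\label{layers}
Let $N\ge2$, $d=n+1\ge2$ and $0\le\alpha<1/N$. Suppose that each $\mu_k$ is compactly supported, absolutely continuous with respect to the Hausdorff measure $\mathcal H^n$, and concentrated on a finite union of graphs of $\alpha$-Lipschitz functions $\R^n\to\R$. Then the cost \eqref{quad} has a unique optimal plan.
\end{theorem}
\begin{proof}
Write $z=(\bar z,z^v)\in\R^n\times\R$, and let $\mathcal C=\{z:z^v>0,\ |\bar z|\le\alpha z^v\}$.

\emph{Step 1: points that share a coordinate.} Let $w$ be one of the functions whose graphs carry $\mu_k$. By Rademacher's theorem, $w$ and $\Psi=\psi_k(\cdot,w(\cdot))$ are both differentiable at almost every $\bar y$. At such a point, every $p\in\partial\psi_k(\bar y,w(\bar y))$ satisfies
\[
\bar p+p^v\nabla w(\bar y)=\nabla\Psi(\bar y),
\]
because $\Psi-\langle p,(\cdot,w(\cdot))\rangle$ has a minimum at $\bar y$. So two distinct subgradients differ by an element of $\mathcal C\cup(-\mathcal C)$. The exceptional points on the graphs form an $\mathcal H^n$-null set. By \eqref{mono}, there is a Borel set $\Gamma_0\subseteq\Gamma$, carrying all optimal plans, such that $s(x')-s(x)\in\mathcal C\cup(-\mathcal C)$ whenever two distinct points $x,x'\in\Gamma_0$ satisfy $x_k=x'_k$ for some $k$. For such a pair, write $x\prec x'$ if $s(x')-s(x)\in\mathcal C$.

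\emph{Step 2: no $x\in\Gamma_0$ admits, for every $k$, a point $x^k\prec x$ with $x^k_k=x_k$.} Suppose otherwise, and put $D_k=s(x)-s(x^k)\in\mathcal C$. Choose $i$ minimizing $D_i^v$. Set $D=D_i$ and $d_k=x_k-x_k^i$, so that $D=\sum_kd_k$. Applying \eqref{mono} to the pairs $(x,x^i)$ and $(x^k,x^i)$ gives
\[
|d_k|^2\le\langle d_k,D\rangle,\qquad|d_k|^2\le\langle d_k,D-D_k\rangle.
\]
Since $a_k=D^v/D_k^v\in(0,1]$, a convex combination gives $|d_k|^2\le\langle d_k,r_k\rangle$ for $r_k=D-a_kD_k$. Equivalently, $|d_k-r_k/2|\le|r_k|/2$. Now $r_k^v=0$ and $|r_k|\le2\alpha D^v$, so $|d_k^v|\le\alpha D^v$. Summing over $k$ yields $D^v\le N\alpha D^v$, a contradiction.

\emph{Step 3: there is no infinite sequence $x^1\prec x^2\prec\cdots$ in $\Gamma_0$.} Along such a sequence, $s(x^j)^v$ is increasing and bounded, and the increments of $s$ lie in $\mathcal C$. Hence $s(x^j)$ converges, and by \eqref{mono}, $x^j$ converges to some $x^\infty\in\Gamma$. There are finitely many graphs, and each is closed. So we can fix $j$ so large that, for every $k$, the points $x_k^j$ and $x_k^\infty$ lie on a common graph. Put $d_k=x_k^\infty-x_k^j$ and $D=\sum_kd_k\in\mathcal C$. Then
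\[
|d_k^v|\le\frac{\alpha}{\sqrt{1+\alpha^2}}\,|d_k|\le\frac{\alpha}{\sqrt{1+\alpha^2}}\,|D|\le\alpha D^v.
\]
Again $D^v\le N\alpha D^v$, a contradiction.

\emph{Step 4: conclusion.} If there were two optimal plans, Lemma \ref{core} would give a nonempty set $B\subseteq\Gamma_0$ in which every point shares each of its coordinates with some other point. By Steps 1 and 2, every $x\in B$ would satisfy $x\prec x'$ for some $x'\in B$. This contradicts Step 3.
\end{proof}

\subsection{Smooth costs on closed manifolds}
For $N=2$ the following theorem is due to McCann and Rifford \cite{McR}. We borrow their idea of pulling back a quadratic cost by smooth maps that are injective outside a null set.

\begin{theorem}\label{manifolds}
Let $M_1,\dots,M_N$ be closed connected smooth manifolds of positive dimensions. There is a cost $c\in C^\infty(M_1\times\dots\times M_N)$ for which \eqref{MKP} has a unique solution whenever all the $\mu_k$ are absolutely continuous in local coordinates.
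\end{theorem}
\begin{proof}
Let $n_k=\dim M_k$. We may assume that $n=n_1$ is the largest dimension. Put $P=\{k:n_k=n\}$, and let $\Phi_k:M_k\to S^{n_k}\subseteq\R^{n_k+1}$ be given by Lemma \ref{collapse}. The map
\[
J:S^n\to\R^{n+1},\qquad J(\bar z,z^v)=\Big(\bar z,\frac{(z^v)^3}{2N}\Big),
\]
is smooth and injective. Its image lies in the graphs of the two functions $\pm\frac1{2N}(1-|\bar z|^2)_+^{3/2}$, which are $\frac3{4N}$-Lipschitz. For $k\in P$, put $F_k=(\bar F_k,F_k^v)=J\circ\Phi_k$. For $k\notin P$, put $F_k=\Phi_k$, regarded as a map into $\R^n$. Define
\[
c(x)=-\sum_{i,j\in P,\ i<j}\langle F_i(x_i),F_j(x_j)\rangle-\sum_{j\notin P}\langle\bar F_1(x_1),F_j(x_j)\rangle.
\]
Each $F_k$ is injective on an open set of full $\mu_k$-measure. For $k\in P$, the map $\bar F_k:M_k\to\R^n$ is a local diffeomorphism on an open set of full measure. Hence $\bar F_k\#\mu_k$ is absolutely continuous, and consequently $F_k\#\mu_k\ll\mathcal H^n$.

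Let $\lambda$ be optimal. Any plan on $M_P$ and any plans on the spaces $M_1\times M_j$, $j\notin P$, can be glued along their common marginal $\mu_1$. Therefore $\lambda_P$ and each $\lambda_{\{1,j\}}$, $j\notin P$, minimize their own parts of the cost.

If $\#P\ge2$, the maps $F_k$ identify the problem on $M_P$ with one covered by Theorem \ref{layers}. It has a unique minimizer, so $\lambda$ is $\ell_P$-extreme. This is trivially true if $P=\{1\}$.

Now let $j\notin P$. Every coupling of $\bar F_1\#\mu_1$ and $F_j\#\mu_j$ lifts, by disintegration, to a coupling of $\mu_1$ and $\mu_j$. So the image of $\lambda_{\{1,j\}}$ under $\bar F_1\times F_j$ is optimal for the quadratic cost on $\R^n$. By Brenier's theorem \cite{Bre}, a quadratic optimal plan between compactly supported measures, the first of which is absolutely continuous, lies on a graph. Hence $F_j(x_j)$, and with it $x_j$, is $\lambda$-almost surely a Borel function of $x_1$.

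Thus every optimal plan is extreme for $\ell_P$ and for the links $(\{1,j\};\{1\})$, $j\notin P$. This scheme is complete, and Theorem \ref{main}(i) finishes the proof.
\end{proof}

\section{Appendix}\label{appendix}
The three lemmas below use standard arguments. We include proofs in the forms needed above.

\begin{lemma}\label{param}
Let $\nu$ be a nonatomic Borel probability measure on a compact metric space $K$. There are a Borel map $h:[0,1]\to K$ pushing Lebesgue measure to $\nu$ and a Borel set $T\subseteq[0,1]$ of full measure such that $h$ is injective on $T$ and continuous at every point of $T$.
\end{lemma}
\begin{proof}
Using balls with $\nu$-null boundaries, choose a refining sequence of finite Borel partitions of $K$, with mesh tending to zero, whose cells have $\nu$-null boundaries. To each cell $D$ of positive measure assign a half-open interval $I_D$ of length $\nu(D)$, so that the intervals of each generation partition $[0,1)$ and are nested as the cells are. For $t\in[0,1)$, let $D_j(t)$ be the cell of generation $j$ whose interval contains $t$. Let $h(t)$ be the single point of $\bigcap_j\overline{D_j(t)}$, and define $h(1)$ arbitrarily.

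Since $h(I_D)\subseteq\overline D$, the map $h$ is continuous outside the countable set of endpoints of the intervals, and hence is Borel. The same inclusion and uniform continuity give $\int_0^1f\circ h\,dt=\int f\,d\nu$ for all $f\in C(K)$. Let $T$ consist of those $t$ that are not endpoints and for which $h(t)$ lies on the boundary of no cell. This set has full measure. If $t,t'\in T$ and $h(t)=h(t')$, then $D_j(t)=D_j(t')$ for all $j$. Hence $|t-t'|\le\nu(D_j(t))$, which tends to zero because $\nu$ has no atoms.
\end{proof}

The next proof repeatedly discards points that are alone in a fibre, a procedure familiar from the work of Sternfeld \cite{Ste}.

\begin{lemma}\label{core}
Suppose that a Borel set $\Gamma_0\subseteq X$ carries two distinct elements of $\Pi(\mu_1,\dots,\mu_N)$. Then there is a nonempty set $B\subseteq\Gamma_0$ such that for every $x\in B$ and every $k$, some $x'\in B\setminus\{x\}$ satisfies $x_k'=x_k$.
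\end{lemma}
\begin{proof}
Let $\sigma^\pm$ be the normalized positive and negative parts of the difference of the two plans. They have the same marginals $\nu_k$ and are concentrated on disjoint Borel sets $B_0^\pm\subseteq\Gamma_0$. Disintegrate $\sigma^\pm=\int\sigma^\pm_{k,y}\,d\nu_k(y)$, where $\sigma^\pm_{k,y}$ is a probability measure concentrated on $\{x_k=y\}$. Define recursively
\[
V_{j,k}=\{y\in X_k:\sigma^+_{k,y}(B_j^+)=\sigma^-_{k,y}(B_j^-)=1\},\qquad B_{j+1}^\pm=B_j^\pm\cap\prod_kV_{j,k}.
\]
By induction, $\sigma^\pm(B_j^\pm)=1$ and $\nu_k(V_{j,k})=1$. So the disjoint sets $B^\pm=\bigcap_jB_j^\pm$ are nonempty. Put $B=B^+\cup B^-$. If $x\in B$, then $x_k\in V_{j,k}$ for all $j$, and so $\sigma^\pm_{k,x_k}(B^\pm)=1$. Thus both $B^+$ and $B^-$ contain a point whose $k$th coordinate is $x_k$.
\end{proof}

\begin{lemma}\label{collapse}
Let $M$ be a closed connected smooth manifold of dimension $n\ge1$. There is a smooth map $\Phi:M\to S^n$ that sends an open set of full volume diffeomorphically onto the complement of a point.
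\end{lemma}
\begin{proof}
Take a Morse function on $M$ with exactly one local minimum. The basin $\Omega$ of that minimum for a negative gradient flow is open, and there is a diffeomorphism $\chi:\Omega\to\R^n$. The complement of $\Omega$ is a finite union of stable manifolds of lower dimension, so it is a null set.

Let $\zeta:\R\to[0,\infty)$ be smooth, nonincreasing, and positive exactly on $(-\infty,1)$. For $j\ge1$, the map $u_j=\zeta(|\chi|^2-j)\,\chi/|\chi|^2$ vanishes outside a compact subset of $\Omega$. It therefore extends by zero to a smooth map on $M\setminus\chi^{-1}(0)$. Choose $a_j>0$ so small that both $\sum_ja_ju_j$ and $\varrho(t)=\sum_ja_j\zeta(t-j)$ converge locally uniformly with all derivatives. The function $\varrho$ is positive and nonincreasing, so $z\mapsto z/\varrho(|z|^2)$ is a diffeomorphism of $\R^n$.

Identify $S^n$ with $\R^n\cup\{\infty\}$. Put $\Phi=\chi/\varrho(|\chi|^2)$ on $\Omega$ and $\Phi=\infty$ elsewhere. Then $\Phi$ maps $\Omega$ diffeomorphically onto $\R^n$. In the chart $z\mapsto z/|z|^2$ around $\infty$, its restriction to $M\setminus\chi^{-1}(0)$ equals $\sum_ja_ju_j$. Hence $\Phi$ is smooth on $M$.
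\end{proof}

\end{document}
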